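# IID Prophet Inequality with Random Horizon: The Exact Variance Limit for 2-Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gambler inspects a random number $H$ of nonnegative *iid* values and may keep one, competing against a prophet who receives their maximum. The horizon $H$ is independent of the values, and both distributions are known. Giambartolomei, Mallmann-Trenn and Saona (2024) obtained a single-threshold $2$-approximation when the coefficient of variation $\mathrm{CV}$ of $H$ is at most $0.770$, and a factor of about $1+\mathrm{CV}^2$ for large $\mathrm{CV}$. We determine how far these guarantees can be improved.

We prove that every horizon of finite variance admits the factor $\max\{2,\ \gamma+\log(1+\mathrm{CV}^2)\}$, where $\gamma=1.4019\ldots$ is explicit. Whenever the second term is at least $2$, no online algorithm has a better worst case. Hence a bound on $\mathrm{CV}$ ensures a $2$-approximation if and only if it is at most $0.9047\ldots$. For single-threshold algorithms we find the exact worst case under every bound on $\mathrm{CV}$. The earlier guarantee is tight up to $\mathrm{CV}=0.6265\ldots$ and no further, and single-threshold $2$-approximations end at $\mathrm{CV}=0.7831\ldots$.

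## 1 Introduction

A prophet inequality bounds the cost of having to accept or reject each value before seeing the next. If the number of values is random, the gambler also risks waiting for a value that never arrives. This paper measures that risk through the variance of the horizon.

### 1.1 Prophet inequality models

**Classical and IID Prophet Inequality.** An algorithm is a *$C$-approximation* if its expected reward is at least $1/C$ times the prophet's. For independent values the best factor is $2$ [14]. For a known number of *iid* values it is about $1.342$ [4, 11, 12], and it is $e/(e-1)$ with a single threshold [5].

**IID Prophet Inequality with Random Horizon (RH).** This model goes back to [10]. An instance consists of *iid* copies $X_1,X_2,\ldots$ of a nonnegative $X$ with $0<\mathbb EX<\infty$, and an independent horizon $H\in\{1,2,\ldots\}$ of finite mean $\mu$. The prophet receives $M_H:=\max_{i\le H}X_i$. A possibly randomised stopping rule $\tau$ receives $X_\tau$, which is read as $0$ when $\tau>H$. A *single-threshold* rule accepts the first value above a fixed level, breaking ties at random with a fixed probability.

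Put $\kappa(H):=\mathbb EH^2/\mu^2=1+\mathrm{CV}^2$. We study
$$
C(\kappa):=\sup_{X,\ H:\ \kappa(H)\le\kappa}\ \frac{\mathbb EM_H}{\sup_\tau\mathbb EX_\tau},
$$
and its analogue $C_1(\kappa)$, in which $\tau$ must be single-threshold. The mean $\mu$ is unrestricted in both.

### 1.2 Previous bounds on RH

Alijani et al. [1] gave a tight $(2-1/\mu)$-approximation for horizons with increasing hazard rate. They also showed that no constant factor is possible for general horizons.

Giambartolomei, Mallmann-Trenn and Saona [8] extended the positive result to the $\mathcal G$ class of reliability theory, and gave guarantees in terms of the variance. With
$$h(y):=\frac{y}{1-e^{-y}},$$
their Corollary 1.1 yields $C(\kappa)\le C_1(\kappa)\le h(\kappa)$. This bound equals $2$ at $\mathrm{CV}\approx0.770$ and grows linearly in $\kappa$. Geometric horizons force the factor $2$ only as $\mathrm{CV}\to1$. It was therefore conceivable that every horizon with $\mathrm{CV}\le1$ admits a $2$-approximation.

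### 1.3 Our contributions

Let $\alpha=0.8493\ldots$ be the unique root in $(0,1)$ of
$$
(2-\alpha^2)\log\frac1{1-\alpha}=\alpha(2+\alpha),\tag{1.1}
$$
and set
$$
\gamma:=1+\alpha+\log\left(1-\frac{\alpha^2}2\right)=1.4019\ldots,\qquad \kappa_*:=e^{2-\gamma}=1.8185\ldots.
$$
Our main result concerns all online algorithms.

**Theorem 1.1.** *For every $\kappa\ge\kappa_*$,*
$$C(\kappa)=\gamma+\log\kappa.$$
*On every instance with $\kappa(H)\le\kappa$, this factor is achieved by the better of the best single-threshold rule and the explicit rule of Definition 3.1.*

For single thresholds we cover the whole range. The function $h$ is convex and increasing, so $yh'(y)=1$ has a unique positive root $\kappa_1=1.3926\ldots$. Let $\gamma_1:=h(\kappa_1)-\log\kappa_1=1.5217\ldots$.

**Theorem 1.2.** *We have $C_1(\kappa)=h(\kappa)$ for $1\le\kappa\le\kappa_1$, and $C_1(\kappa)=\gamma_1+\log\kappa$ for $\kappa\ge\kappa_1$.*

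On the first branch the upper bound is that of [8], and our contribution is its tightness. The table compares the factors.

| Bound on $\mathrm{CV}$ | Guarantee of [8] | Best with a single threshold | Best with any algorithm |
|---|---|---|---|
| 1 | 2.313 | 2.215 | 2.095 |
| 2 | 5.034 | 3.131 | 3.011 |
| 10 | 101.0 | 6.137 | 6.017 |

Inverting the two theorems gives the following.

**Corollary 1.1.** *Let $C\ge2$ and $\nu\ge0$. Every instance with $\mathrm{CV}\le\nu$ admits a $C$-approximation if and only if $\nu^2\le e^{C-\gamma}-1$. The same holds for single-threshold $C$-approximations with $\gamma_1$ in place of $\gamma$. For $C=2$ the critical values of $\nu$ are $0.9047\ldots$ and $0.7831\ldots$ respectively.*

Thus some horizons with $\mathrm{CV}<1$ admit no $2$-approximation at all. Between the two critical values, multiple thresholds are necessary and sufficient to guarantee one.

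The guarantee of Theorem 1.1 essentially survives when the gambler knows only two moments of the horizon.

**Corollary 1.2.** *Fix the value distribution, $\mu\geq1$, $\kappa\ge\kappa_*$ and $C>\gamma+\log\kappa$. There is one randomised stopping rule that is a $C$-approximation for all horizons with mean $\mu$ and $\kappa(H)\le\kappa$.*

### 1.4 Our techniques

**A change of clock.** Our rule measures time by the fraction of the expected horizon that has elapsed. On this clock its chance of catching very rare values is a fixed multiple of the prophet's, whatever the horizon. Its chance of catching common values is controlled by the variance, through Cauchy–Schwarz.

**Comparison level by level.** If no single threshold earns more than $1$, then $\mathbb P(M_H>x)\le1/x$. This explains the logarithm, but it is too weak for our derivation of $\gamma$. We use the stronger fact that a threshold also collects the overshoot above $x$.

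**Hard instance.** A ladder of widely separated time scales is followed by a truncated exponential horizon with a rare jackpot. In the limit, the gambler is indifferent between stopping and continuing at every stage before the truncation.

### 1.5 Related work

Separated time scales underlie the impossibility results of [1, 10]. Values that are constant except for a rare jackpot give the tight examples of [1, 5]. Our hard instance combines these two devices. Quantile rules are standard for deterministic horizons [4].

A logarithmic loss from guessing a threshold is familiar from online search [6], and has recently been used to improve a baseline stopping rule [3]. In robust pricing, a logarithmic dependence on the coefficient of variation of a buyer's *value* appears in [9]. Allaart [2] gives sharp comparisons between gamblers who do and do not know the horizon. Kim and Perchet [13] give sharp bounds for discounted *iid* values. Their gambler faces a problem like ours, but their prophet is different.

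The hard family of [8, Theorem 1.2] has bounded $\mathrm{CV}$ for each fixed value of its parameter $\varepsilon$. It therefore defeats single thresholds only in the limit $\varepsilon\to0$. We do not use that theorem.

### 1.6 Organisation of the paper

Section 2 sets up quantile rules. Section 3 proves the upper bound of Theorem 1.1 and Corollary 1.2. Section 4 proves the matching lower bound, and Section 5 proves Theorem 1.2. Three analytic lemmas are proved in full in the Supplementary materials.

## 2 Preliminaries

### 2.1 Notation

We write $\wedge$ and $\vee$ for minimum and maximum, and $u^+:=u\vee0$. Let $\ell(x):=\int_0^x(1\wedge y^{-1})\,dy$. Thus $\ell(x)=x$ for $x\le1$, and $\ell(x)=1+\log x$ for $x\ge1$. For $0<p\le1$,
$$
\int_0^\infty\big((1\wedge x^{-1})-p\big)^+dx=\log(1/p).\tag{2.1}
$$

### 2.2 Probabilistic model

The gambler learns nothing about $H$ except that the game is still running. We may therefore take stopping rules to be independent of $H$ [8, Theorem 2.1].

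Rescale time by putting $T:=H/\mu$, $S(t):=\mathbb P(T>t)$ and $b:=\operatorname{ess\,sup}T\in[1,\infty]$. Define
$$
\varphi(s):=1-\mathbb Ee^{-sT}=\int_0^\infty se^{-st}S(t)\,dt\le1\wedge s,\qquad s(x):=-\mu\log\mathbb P(X\le x).
$$
We call $s(x)$ the *rate* of level $x$. Since $\mathbb P(M_H>x)=\varphi(s(x))$, the prophet's value is
$$P:=\int_0^\infty\varphi(s(x))\,dx.$$

### 2.3 Quantile rules

Let $q\ge0$ be locally integrable on $[0,b)$, and let $Q(t):=\exp(-\int_0^tq)$. The rule $\tau_q$ accepts $X_i$ if it lies in the top fraction
$$u_i:=1-\frac{Q(i/\mu)}{Q((i-1)/\mu)}$$
of its distribution, with ties broken at random. A constant $q$ gives a single-threshold rule.

**Lemma 2.1.** *We have*
$$\mathbb EX_{\tau_q}\ge\int_0^\infty\!\!\int_0^bS(t)Q(t)\,\big(q(t)\wedge s(x)\big)\,dt\,dx.$$

*Proof.* Fix $x$ and write $s=s(x)$, $t_0=(i-1)/\mu$. The probability of receiving a value above $x$ at step $i$ is
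$$S(t_0)Q(t_0)\big(u_i\wedge(1-e^{-s/\mu})\big).$$
On $I=[t_0,i/\mu)$ the function $S$ is constant, and $Q(t)\le Q(t_0)\exp(-\int_{t_0}^tq\wedge s)$. Hence
$$\int_ISQ\,(q\wedge s)\le S(t_0)Q(t_0)\big(1-e^{-\int_Iq\wedge s}\big),$$
which is at most that probability. Sum over $i$ and integrate over $x$. ∎

Our upper bounds on $P$ use the instance only through Lemma 2.1, which remains valid if $s(\cdot)$ is lowered. We may thus replace $s$ by $s\wedge N$ and let $N\to\infty$ at the end. From now on $s$ is bounded, so $\psi(x):=\int_x^\infty s(y)\,dy$ is finite.

**Lemma 2.2.** *Suppose that no single-threshold rule earns more than $1$. Then for all $q>0$ and $x\ge0$,*
$$
\int_0^\infty\big(q\wedge s(y)\big)\,dy\le\frac q{\varphi(q)},\tag{2.2}
$$
$$
\varphi(s(x))\le\frac{s(x)}{xs(x)+\psi(x)}\quad\text{if }s(x)>0,\tag{2.3}
$$
$$
P\le\ell(x)+\ell(\psi(x)).\tag{2.4}
$$

*Proof.* Lemma 2.1 with constant $q$ gives (2.2), and taking $q=s(x)$ gives (2.3). For (2.4), integrate $\varphi(s(y))\le1\wedge y^{-1}$ below $x$, and $\varphi(s(y))\le s(y)\,(1\wedge\psi(y)^{-1})$ above $x$. ∎

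## 3 An optimal approximation for $\kappa\ge\kappa_*$

Throughout this section $\kappa(H)\le\kappa$ and $\kappa\ge\kappa_*$. Set $c:=2-\alpha^2$ and $p:=2/(c\kappa)$. Then
$$
\gamma+\log\kappa=1+\alpha+\log(1/p)\ge2.
$$
Numerically we use only $0.849<\alpha<0.85$. This gives $1.2775<c<1.28$ and $p\le e^{\alpha-1}<0.861$.

### 3.1 The algorithm

For $v\in[0,1]$ define
$$
D(v):=1-\alpha v,\qquad f(v):=\frac{c(1-v)}{D(v)},\qquad g(v):=\frac{f(v)}{D(v)},\qquad w(v):=\int_v^1g.
$$
The following calculus facts are proved in Appendix A.1.

**Lemma 3.1.**

1. $\int_0^1f=\int_0^1w=1$ *and* $w(0)=1+\alpha$.
2. $\int_Ew\ge(\int_Ef)^{3/2}$ *for every measurable* $E\subseteq[0,1]$.
3. *On $[0,1)$ we have* $w^2/(4g)\le0.67(1-v)^2$ *and* $g\le2.6$.
4. *On $[0,3/5]$ we have* $f\ge1$, $g\ge c$ *and* $w\ge3f/4$.

Our clock is $L(t):=\int_0^tS$. It satisfies $L(i/\mu)=\mathbb E(H\wedge i)/\mu$.

**Definition 3.1.** The rule $\tau^*$ accepts $X_i$ if it lies in the top fraction
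$$1-\frac{w(L(i/\mu))}{w(L((i-1)/\mu))}$$
of its distribution.

This is the rule $\tau_q$ with $Q=w(L)/(1+\alpha)$ and $q=S\,g(L)/w(L)$. Let $t(v)$ be the inverse of $L$ on $[0,1)$, and put $\sigma(v):=S(t(v))$. Then $t$ is convex, and $t'=1/\sigma$ almost everywhere. Substituting $v=L(t)$ in Lemma 2.1 gives
$$
(1+\alpha)\,\mathbb EX_{\tau^*}\ge\int_0^\infty G(s(x))\,dx,\qquad G(s):=\int_0^1(sw)\wedge(\sigma g)\,dv.\tag{3.1}
$$
By Fubini's theorem,
$$
\int_0^1\frac{1-v}{\sigma}\,dv=\int_0^1t(v)\,dv=\frac{\mathbb ET^2}2\le\frac1{cp},\qquad\text{so}\qquad\int_0^1\frac{gD^2}\sigma\,dv\le\frac1p.\tag{3.2}
$$

### 3.2 Three estimates

We bound $G$ at small, moderate and large rates.

**Lemma 3.2.** *If $0\le s\le7p/9$, then $G(s)\ge\varphi(s)$.*

*Idea of the proof.* Both sides equal $s$ minus a deficit. The two deficits can be compared pointwise as long as $st(v)$ is small. Convexity and (3.2) confine the remaining $v$ to a short final interval, where $w$ has little mass. The full proof is in Appendix A.2.

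**Lemma 3.3.** *If $s\ge7p/9$, then $G(s)\ge\dfrac s{s/p+3/4}$.*

*Proof.* Let $E:=\{sw<\sigma g\}$, $a:=\int_Ef$ and $\lambda:=s/p$. Since $f=gD$, Cauchy–Schwarz and (3.2) give $\int_{E^c}\sigma g\ge p(1-a)^2$. With Lemma 3.1(2),
$$G(s)/p\ge\lambda a^{3/2}+(1-a)^2.$$
The right-hand side is convex in $a$, with derivative $(9\lambda-7)/8\ge0$ at $a=9/16$. Its minimum is therefore attained at some $a\le9/16$, where $a^{3/2}\ge4a^2/3$. Finally, $\min_a\{4\lambda a^2/3+(1-a)^2\}=\lambda/(\lambda+3/4)$. ∎

**Lemma 3.4.** *If $s\ge2$, then $G(s)\ge\varphi(s)-(1-p)$.*

*Idea of the proof.* Cauchy–Schwarz gives $G(s)\ge p-O(s^{-2})$, which suffices unless $\varphi(s)$ is close to $1$. In that case $\sigma$ starts close to $1$, whereas Cauchy–Schwarz is tight at $\sigma=pD<0.861$. The resulting surplus covers the error term. The full proof is in Appendix A.3.

### 3.3 The guarantee

*Proof of the upper bound in Theorem 1.1.* A best single-threshold rule exists, because its reward is continuous in the acceptance probability. Scale the values so that the better of this rule and $\tau^*$ earns $1$.

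Suppose that $P>1+\alpha+\log(1/p)$. In particular $P>2$. We claim that for every $x>0$, writing $s=s(x)$ and $\psi=\psi(x)$,
$$
\varphi(s)-G(s)\le\big((1\wedge x^{-1})-p\big)^+.\tag{3.3}
$$
Integrating (3.3) and using (2.1) and (3.1) gives $P\le1+\alpha+\log(1/p)$, a contradiction.

By Lemma 3.2, it suffices to prove (3.3) when $s>7p/9$, so Lemma 3.3 applies. For $x\ge1$, (2.4) gives $\psi\ge\alpha-\log(px)$.

**Case $x\ge1/p$.** With $y=px\ge1$,
$$
xs+\psi-\frac sp\ge\frac79(y-1)+\alpha-\log y\ge\alpha+\frac29-\log\frac97>\frac34.
$$
Hence $\varphi(s)\le G(s)$, by (2.3) and Lemma 3.3.

**Case $1\le x<1/p$.** Here $\psi\ge\alpha>3/4$. With $u=3/(4s)$, the same two bounds give
$$
\varphi(s)-G(s)\le\frac1{x+u}-\frac1{1/p+u}\le\frac1x-p.
$$

**Case $x<1$.** If $s\ge2$, apply Lemma 3.4. Suppose that $s<2$. By (2.4) and $P>2$ we have $\psi\ge e^{1-x}$, so
$$xs+\psi-s\ge e^{1-x}-2(1-x)\ge2-2\log2>0.6.$$
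Now (2.3), the bound $3p^2/4<0.6$ and Lemma 3.3 give
$$
1-\varphi(s)\ge\frac{0.6}{s+0.6}\ge\frac{3p^2/4}{s+3p^2/4}\ge\frac{3p^2/4}{s+3p/4}\ge p-G(s).
$$
This proves (3.3) in all cases. ∎

*Proof of Corollary 1.2.* Let $C_0=\gamma+\log\kappa$, and consider the payoff $C_0\mathbb EX_\tau-\mathbb EM_H$. It is affine in the law of $H$ and under mixing of rules.

The admissible laws form a convex set. It is compact under pointwise convergence, because the second moments are bounded. The payoff is continuous on this set, because its conditional expectation given $H$ is $O(H)$.

Fan's theorem [7] allows the exchange of minimum and supremum for a payoff that is affine in both arguments and continuous in one that ranges over a compact set. By the upper bound just proved, for each $\eta\in(0,1)$ some rule has payoff at least $-\eta\,\mathbb EX\ge-\eta\,\mathbb EM_H$ against every admissible law. That rule is a $C_0/(1-\eta)$-approximation. ∎

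## 4 Hardness for all algorithms

### 4.1 The hard instance

The construction serves both theorems. Fix $m,\beta>0$, an integer $J\ge1$, and a bounded random variable $Y\ge0$ with
$$\mathbb EY=1,\qquad\mathbb P(Y>0)\le1/(m\vee1).$$
Put $r:=(m\vee1)^{1/J}$ and $x_j:=(m\wedge1)r^j$ for $0\le j\le J$, so that $x_J=m$. For a large integer $N$, let $n_0:=N^{2J+1}$ and $n:=N^{2J+2}$.

- **Values.** With probability $n^{-2}$, $X$ is a *jackpot* worth $\beta n$. Otherwise $X=x_I$, where $I\in\{0,\ldots,J\}$ satisfies $\mathbb P(I\ge j)=N^{-2j}$.
- **Horizon.** $H:=N^{2K+1}+\lceil nY\rceil$, where $K\in\{0,\ldots,J\}$ satisfies $\mathbb P(K\ge j)=r^{-j}$. We couple $K$ and $Y$ so that $K=J$ whenever $Y>0$.

Let $\Psi(t):=m\,\mathbb P(Y>t)+\beta\,\mathbb E(Y\wedge t)$ and $t_i:=(i-1-n_0)/n$, with $t_\infty:=\infty$.

**Lemma 4.1.** *As $N\to\infty$, the following hold.*

1. $\kappa(H)\to\mathbb EY^2$.
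2. $\liminf\mathbb EM_H\ge\beta+(m\wedge1)\,(1+J(1-1/r))$. *This bound tends to $\beta+\ell(m)$ as $J\to\infty$.*
3. *Uniformly over stopping rules,*
$$\mathbb EX_\tau\le\mathbb P(\tau\le n_0)+\mathbb E[\Psi(t_\tau);\,\tau>n_0]+O(1/N).$$

*Proof.* (1) We have $H/n\to Y$ uniformly.

(2) Given $K=j$, at least $N^{2j+1}$ values arrive. With probability tending to $1$, one of them is at least $x_j$. Thus
$$\liminf\mathbb E(M_H\wedge m)\ge\mathbb Ex_K=(m\wedge1)\,(1+J(1-1/r)).$$
A jackpot arrives with probability $(1+o(1))/n$, so $\mathbb E(M_H-m)^+\to\beta$.

(3) The event $\{\tau\ge i\}$ is independent of $X_i$, so jackpots contribute at most $(\beta/n)\,\mathbb E(\tau\wedge H)$. Moreover
$$\tau\wedge H\le n_0+1+n\,(Y\wedge t_\tau)\,\mathbf 1_{\{\tau>n_0\}}.$$
This accounts for the second term of $\Psi$, up to $O(1/N)$.

For the other values, we may replace the reward at step $i$ by $\mathbb P(H\ge i)X_i$. Consider the event that, for some $j\ge1$, an index $I\ge j$ appears within the first $N^{2j-1}$ steps. It has probability at most $J/N$ and contributes at most $mJ/N$.

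Outside this event, a step $i\in(N^{2j-1},N^{2j+1}]$ with $0\le j\le J$ offers at most $r^{-j}x_j\le1$. A step $i>n_0$ offers at most $m\,\mathbb P(H\ge i)=m\,\mathbb P(Y>t_i)$. ∎

### 4.2 Tightness

*Proof of the lower bound in Theorem 1.1.* The argument works for every $\kappa>2/c=1.564\ldots$. Take $\beta=\alpha$ and $1<m<c\kappa/2$. Let
$$
\mathbb P(Y>t)=\frac1m\,e^{-\alpha t/m}\quad\text{for }0\le t<\frac m\alpha\log\frac1{1-\alpha},
$$
and let $\mathbb P(Y>t)=0$ afterwards.

On this interval $\mathbb E(Y\wedge t)=(1-e^{-\alpha t/m})/\alpha$. Hence $\mathbb EY=1$, and $\Psi$ equals $1$ on the interval and $\alpha$ after it. By Lemma 4.1(3), every rule earns at most $1+O(1/N)$.

On its own clock $v=\mathbb E(Y\wedge t)$, the survival function of $Y$ is $D(v)/m$. The identity in (3.2) and $\int f=1$ then give $\mathbb EY^2=2m/c<\kappa$. So $\kappa(H)\le\kappa$ for large $N$.

Letting $N\to\infty$ and then $J\to\infty$ yields $C(\kappa)\ge1+\alpha+\log m$. As $m\uparrow c\kappa/2$, this tends to $\gamma+\log\kappa$. ∎

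## 5 The exact guarantee of single-threshold algorithms

*Proof of Theorem 1.2.* Let $y:=\kappa\wedge\kappa_1$. The claim is that $C_1(\kappa)=h(y)+\log(\kappa/y)$.

**Step 1: upper bound.** Scale the values so that the best single threshold earns $1$, and put $q:=y/\kappa\le1$. The function $t\mapsto(1-e^{-qt})/t$ is convex and decreasing. Jensen's inequality under the size-biased law of $T$ therefore gives
$$\varphi(q)\ge(1-e^{-\kappa q})/\kappa,$$
which is the Laplace transform bound used in [8]. By (2.2), $\int(q\wedge s(x))\,dx\le h(y)$. By (2.3),
$$
\varphi(s(x))\le s(x)\wedge1\wedge x^{-1}\le\big(q\wedge s(x)\big)+\big((1\wedge x^{-1})-q\big)^+.
$$
Integrating and using (2.1) gives $P\le h(y)+\log(\kappa/y)$.

**Step 2: lower bound.** In Section 4.1, let $Y=\kappa$ with probability $1/\kappa$, and $Y=0$ otherwise. Take
$$m:=\kappa h'(y),\qquad\beta:=h(y)-yh'(y)=e^{-y}h(y)^2>0.$$
These parameters are admissible because $0<h'<1$. Convexity of $h$ gives $\beta+mq\le h(\kappa q)$ for all $q>0$.

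A single-threshold rule has a geometric stopping time. We may assume that its parameter $u$ lies in $(0,1)$, since by Lemma 4.1(3) the endpoints earn at most $1+O(1/N)$. Put $q=-n\log(1-u)$. Given $\tau>n_0$, the variable $t_\tau$ has the law of $\lfloor nE\rfloor/n$, where $E$ is exponential with rate $q$. Hence
$$
\mathbb E[\Psi(t_\tau)\mid\tau>n_0]\le m\,\frac{1-e^{-q(\kappa+1/n)}}\kappa+\beta\,\frac{1-e^{-q\kappa}}{q\kappa}\le\Big(1+\frac1n\Big)\frac{mq+\beta}{h(\kappa q)}\le1+\frac1n.
$$
By Lemma 4.1, every single threshold earns at most $1+O(1/N)$, while in the limit the prophet earns at least $\beta+\ell(m)$.

If $\kappa\le\kappa_1$, then $m\le1$ and $\beta+\ell(m)=h(\kappa)$. Otherwise $m=\kappa/\kappa_1$ and $\beta=h(\kappa_1)-1$, so $\beta+\ell(m)=\gamma_1+\log\kappa$.

It remains to enforce $\kappa(H)\le\kappa$. For $\kappa=1$ the horizon is deterministic. For $\kappa>1$, apply the construction to $\kappa'<\kappa$ and let $\kappa'\uparrow\kappa$. ∎

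## 6 Conclusion

For every target factor of at least $2$, we have found exactly how much relative variance in the horizon a gambler can tolerate. For $\kappa\ge\kappa_*$, multiple thresholds improve the worst-case factor by exactly $\gamma_1-\gamma\approx0.12$.

We have not determined $C(\kappa)$ for $1<\kappa<\kappa_*$. The lower bound $\gamma+\log\kappa$ holds for all $\kappa>1.564\ldots$. It cannot hold down to $\kappa=1$, since $C(1)\approx1.342<\gamma$. The transition to the deterministic constant remains open.

## References

1. R. Alijani, S. Banerjee, S. Gollapudi, K. Munagala, K. Wang. Predict and match: prophet inequalities with uncertain supply. arXiv:2001.06779, 2020.
2. P. C. Allaart. An application of prophet regions to optimal stopping with a random number of observations. *Optimization*, 2004.
3. A. AmaniHamedani, A. Aouad, S. Işık, T. Kesselheim, A. Saberi. Bayesian optimal stopping: invincible prophets and achievable philosophers. arXiv:2611.26829, 2026.
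4. J. Correa, P. Foncea, R. Hoeksma, T. Oosterwijk, T. Vredeveld. Posted price mechanisms for a random stream of customers. *EC*, 2017.
5. S. Ehsani, M. Hajiaghayi, T. Kesselheim, S. Singla. Prophet secretary for combinatorial auctions and matroids. *SODA*, 2018.
6. R. El-Yaniv, A. Fiat, R. M. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.
7. K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 1953.
8. G. Giambartolomei, F. Mallmann-Trenn, R. Saona. IID prophet inequality with random horizon: going beyond increasing hazard rates. arXiv:2407.11752, 2024; *ICALP*, 2025. Numbering follows the arXiv version.
9. Y. Giannakopoulos, D. Poças, A. Tsigonias-Dimitriadis. Robust revenue maximization under minimal statistical information. arXiv:1907.04220, 2019.
10. M. Hajiaghayi, R. Kleinberg, T. Sandholm. Automated online mechanism design and prophet inequalities. *AAAI*, 2007.
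11. T. P. Hill, R. P. Kertz. Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Ann. Probab.*, 1982.
12. R. P. Kertz. Stop rule and supremum expectations of i.i.d. random variables: a complete comparison by conjugate duality. *J. Multivariate Anal.*, 1986.
13. J. Kim, V. Perchet. Effective horizons for prophet inequalities with discounted i.i.d. rewards. arXiv:2606.30118, 2026.
14. U. Krengel, L. Sucheston. On semiamarts, amarts, and processes with finite value. In *Probability on Banach Spaces*, 1978.

# Supplementary materials

## A Proofs omitted from Section 3

### A.1 Proof of Lemma 3.1

We first locate $\alpha$. The function $-\log(1-z)-z(2+z)/(2-z^2)$ vanishes at $0$, and its derivative on $(0,1)$ has the sign of $z^2+2z-2$. It is negative at $0.849$ and positive at $0.85$. Hence (1.1) has exactly one root in $(0,1)$, and it lies between these numbers.

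Put $y:=\alpha(1-v)/(1-\alpha)\in[0,6)$, and
$$
A(y):=\int_0^y\frac{u\,du}{1+u}=y-\log(1+y),\qquad B(y):=\int_0^y\frac{u\,du}{(1+u)^2}=\log(1+y)-\frac y{1+y}.
$$
Then
$$
f=\frac c\alpha\,\frac y{1+y},\qquad g=\frac c{\alpha(1-\alpha)}\,\frac y{(1+y)^2},\qquad w=\frac c{\alpha^2}B,\qquad\int_v^1f=\frac{c(1-\alpha)}{\alpha^2}A.
$$
The ratio $\rho:=w/f=(1+y)B/(\alpha y)$ satisfies $d\rho/dy=A/(\alpha y^2)>0$.

**(1)** At $v=0$, equation (1.1) reads $\log(1+y)=\alpha(2+\alpha)/c$. Substitution gives $\int_0^1f=1$ and $w(0)=1+\alpha$. Integrating $f=g-\alpha vg$ then gives $\int_0^1w=\int_0^1vg=1$.

**(2)** Cauchy–Schwarz gives $A^2\le y^2B/2$. Therefore
$$
\frac d{dy}\log\frac{\rho^2}A=\frac{2A^2-y^2B}{y(1+y)AB}\le0.
$$
View $\rho$ as a function of $a=\int_v^1f\in[0,1]$. Then $\rho$ increases, $\rho/\sqrt a$ decreases, and $\int_0^1\rho\,da=1$.

So $\rho-\frac32\sqrt a$ has integral zero and changes sign at most once, from positive to negative. It follows that $\int_0^a\rho\ge a^{3/2}$. Since $\rho$ increases, $\int_Ew\ge\int_0^a\rho$ whenever $\int_Ef=a$.

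**(3)** We have $w^2/(4g(1-v)^2)=c\rho^2/(4(1-v))$, a constant multiple of $\rho^2/y$. The derivative of $\rho^2/y$ has the sign of
$$\frac{3y}{3+y}-\log(1+y).$$
This expression vanishes at $0$, increases up to $y=3$, then decreases, and equals $2-\log7>0$ at $y=6$. So $\rho^2/y$ is increasing on our range. The ratio is thus largest at $v=0$, where it equals $(1+\alpha)^2/(4c)<0.67$. Also $g\le c/(4\alpha(1-\alpha))<2.6$.

**(4)** The function $f$ decreases in $v$, and $f(3/5)>1$. The concave function $1-v-D^2$ is nonnegative at $0$ and at $3/5$, which gives $g\ge c$. Finally $y\ge2$ on $[0,3/5]$, so $\rho\ge(\frac32\log3-1)/\alpha>3/4$. ∎

### A.2 Proof of Lemma 3.2

Assume $s>0$ and let $z(v):=st(v)$. This function is convex and increasing, with $z(0)=0$. By (3.2), $\int_0^1z\le7/(9c)<5/8$. We have
$$
\Delta:=1-\frac{\varphi(s)}s=\int_0^1(1-e^{-z})\,dv=\int_0^1(1-v)z'e^{-z}\,dv,\qquad1-\frac{G(s)}s=\int_0^1\Big(w-\frac g{z'}\Big)^+dv.
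$$
We must show that the last integral is at most $\Delta$.

Let $v_0$ be the first point at which $(1-v)e^{z(v)}=1.1$, or $v_0=1$ if there is none. For $v<v_0$, AM–GM and Lemma 3.1(3) give
$$
\Big(w-\frac g{z'}\Big)^+\le\frac{w^2z'}{4g}\le0.67(1-v)^2z'\le0.737\,(1-v)z'e^{-z}.
$$
Thus $[0,v_0]$ contributes at most $0.737\Delta$, which settles the case $v_0=1$.

Otherwise put $\eta:=1-v_0$, so that $z(v_0)=\log(1.1/\eta)$. We claim that $\eta<1/6$.

Jensen's inequality gives $z(1/2)\le5/8$. On $[0,1/2]$, convexity then gives
$$(1-v)e^{z}\le(1-v)e^{5v/4}\le\tfrac45e^{1/4}<1.1.$$
Hence $\eta<1/2$. Jensen's inequality on $[1-2\eta,1]$ gives $2\eta\log(1.1/\eta)\le5/8$. The left-hand side is concave in $\eta$ and exceeds $5/8$ at both $1/6$ and $1/2$. This proves the claim.

Now $\Delta\ge\eta(1-e^{-z(v_0)})\ge5\eta/6$. Since $g\le2.6$, the interval $[v_0,1]$ contributes at most $\int_{v_0}^1w\le1.3\eta^2\le0.26\Delta$. The total is at most $0.997\Delta$. ∎

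### A.3 Proof of Lemma 3.4

Set
$$
\delta:=1-\varphi(s)=\mathbb Ee^{-sT},\qquad\theta:=p\Big(1-\frac1s\Big),\qquad d:=0.139+\frac{0.861}s,\qquad\bar t:=\frac35\wedge\frac{12}{5s}.
$$
Note that $d\le1-\theta$ and $d<0.57$. We must prove that $G(s)\ge p-\delta$.

**Step 1: a Lagrangian bound.** Define
$$Z:=(sw)\wedge(\sigma g)+\theta^2gD^2/\sigma-2\theta f.$$
By (3.2), $\int f=1$ and $2\theta-\theta^2/p=p-p/s^2$,
$$
G(s)\ge p-\frac p{s^2}+\int_0^1Z\,dv,\qquad Z\ge(sw-2\theta f)\wedge\frac{g(\sigma-\theta D)^2}\sigma.\tag{A.1}
$$
By Lemma 3.1(2), the integral of the negative part of $Z$ is at most
$$
\int_0^1(2\theta f-sw)^+dv\le\max_{a\ge0}\big(2\theta a-sa^{3/2}\big)=\frac{32\theta^3}{27s^2}\le\frac{0.757(1-1/s)^3}{s^2}.\tag{A.2}
$$

**Step 2: the early surplus.** For $v\le3/5$ and $s\ge2$, Lemma 3.1(4) gives
$$
sw-2\theta f\ge\tfrac34s-1.722(1-1/s)\ge0.639>cd^2
$$
and
$$
g(\sigma-\theta D)^2\ge c\big((d-(1-\sigma))^+\big)^2\ge c\big(d^2-2d(1-\sigma)\big).
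$$
Also $\sigma d^2\ge d^2-2d(1-\sigma)$. So on $[0,3/5]$ both branches of (A.1) give $Z\ge0$ and $\sigma Z\ge c(d^2-2d(1-\sigma))$.

We have $L(\bar t)\le\bar t\le3/5<b$ and $dv=S\,dt$. Using $u^+\le e^{u-1}$, we obtain
$$
\int_0^{L(\bar t)}Z\,dv\ge cd^2\bar t-2cd\,\mathbb E(\bar t-T)^+\ge cd^2\bar t-\Lambda\delta,\qquad\Lambda:=\frac{2cd\,e^{s\bar t-1}}s.\tag{A.3}
$$

**Step 3: two elementary inequalities.** By (A.1)–(A.3), it suffices to show that $\Lambda\le1$ and
$$
c\,\bar t\,(0.139s+0.861)^2\ge0.861+0.757(1-1/s)^3.\tag{A.4}
$$

On $[2,4]$, $\Lambda=2c(0.139/s+0.861/s^2)e^{0.6s-1}$ is a sum of log-convex functions, and it is below $0.92$ at both endpoints. On $[4,\infty)$ it decreases. Hence $\Lambda\le1$.

For (A.4) on $[2,4]$, the left-hand side exceeds $0.99$ at $s=2$ and has derivative above $0.24$. The right-hand side is below $0.96$ at $s=2$ and has derivative at most $2.271/16<0.15$.

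For (A.4) on $[4,\infty)$, the left-hand side is at least $0.059s+0.733+2.27/s$. Since $(1-1/s)^3\le1-2/s$, the right-hand side is at most $1.618-1.51/s$. The difference is at least
$$0.059s+\frac{3.78}s-0.885\ge2\sqrt{0.059\cdot3.78}-0.885>0.\qquad∎$$
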